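# The Phase Threshold of Every MDP and the Price of Attaining It in Cooperative Reward-Free Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider cooperative reward-free exploration of a tabular MDP, where each of many agents runs one episode per learning phase. Barnea, Levy and Mansour showed that $H$ phases always suffice for polynomially many agents, and that far fewer phases require exponentially many agents in the worst case. We ask how far their phase count can be improved on a given MDP.

We define the *depth* of an MDP and prove that it bounds the number of phases from below, even for an algorithm that knows the MDP up to the names of its actions. We then determine what it costs a single algorithm to attain this bound on all MDPs. Let $N=SAH^2$. To finish in $\rho$ phases whenever a tailored algorithm can do so with $N^k$ agents, it is necessary and sufficient to have
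$$N^{\,k+2\sqrt{k}\cos\frac{\pi}{\rho+1}\,\pm\,O(1)}$$
agents. For every larger number of phases, we find the additional exponent with its sharp leading constant. In particular, if the overhead in agents is a fixed power of $N$, the number of phases must grow by a factor $\Theta(\log k)$.

## 1 Introduction

Parallel data collection is useful when episodes are cheap to replicate and policy updates are slow. Barnea, Levy and Mansour [1] model this situation as *cooperative multi-agent reward-free exploration*. In every learning phase, a coordinator gives a policy to each of $m$ agents and receives their trajectories. At the end, it must be able to plan for any reward function.

For $S$ states, $A$ actions and horizon $H$, their algorithm H-MARFE uses $H$ phases and polynomially many agents. They also show that $\rho$ phases require $\Omega(A^{(H-1)/\rho}/\rho)$ agents on an MDP that hides a key. H-MARFE spends $H$ phases on every MDP, although many MDPs can be learned in one or two. This leaves two questions. How many phases does a particular MDP require? Can one algorithm attain that number everywhere?

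We compare with *tailored* algorithms, which are designed for one MDP but do not know how its actions are named at each state. A tailored algorithm must still avoid wrong answers on other MDPs.

**Our contributions.** Write $N=SAH^2$ and, for this summary, fix the accuracy and confidence. For integers $T\ge\rho\ge2$, write $T-1=j(\rho-1)+p$ with $0\le p\le\rho-2$, and set

$$u=\Big\lfloor\frac{\rho-1}{p+1}\Big\rfloor,\qquad \beta=4\cos^2\frac{\pi}{u+2},\qquad \Phi=\Phi(k,\rho,T)=(\beta k)^{1/(j+1)}.\tag{1}$$

- **A lower bound for every MDP.** If a tailored algorithm finishes in $\rho$ phases with $N^k$ agents, then the MDP has depth at most $\rho$ at resolution $N^{-k-O(1)}$.
- **Upper bound.** One efficient algorithm, which is not told $k$, $\rho$ or $T$, finishes on all such MDPs in $T$ phases with $N^{k+\Phi+O(\sqrt\Phi)}$ agents. For $T=\rho$, it needs only $N^{k+\Phi+O(1)}$.
- **A matching construction.** No algorithm does this with $N^{k+\Phi-O(1)}$ agents, even when $A=2$ and $H=O(\log S)$.

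Thus the phase count of a tailored algorithm can be matched exactly, but no fixed polynomial overhead in agents is enough. Some values of the additional exponent follow.

| Phases allowed, $T$ | Additional exponent, $\Phi$ |
|---|---|
| $\rho$ | $2\sqrt k\cos\frac{\pi}{\rho+1}$ |
| $2\rho-2$ | $\sqrt k$ |
| $2\rho-1$ | $\big(4k\cos^2\frac{\pi}{\rho+1}\big)^{1/3}$ |
| $i(\rho-1)$, for $i\ge2$ | $k^{1/i}$ |

### 1.1 Related Work

**Reward-free exploration.** The problem was formalized by Jin et al. [2]. Its sequential minimax sample complexity is known up to logarithms [3, 4].

**Few phases.** The closest work is [1]. Earlier worst-case lower bounds on the number of batches, of order $H$ up to logarithms, appear in [5, 6], and the one-phase case is treated in [7]. Qiao and Wang [8] obtain a leading term of $\tilde O(S^2AH^5/\epsilon^2)$ episodes with $H$ deployments. None of these bounds identifies the number of phases that a given MDP needs. We do not improve their worst-case polynomial factors.

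We borrow the max-reach policies and the key from [1]. The key is a form of Whitehead's combination lock [9]. Sending rarely observed transitions to a sink is done in [6]. Returning to a state and then acting at random is used there and in Go-Explore [10].

**Instance-dependent bounds.** Tuynman and Degenne [11] prove instance-dependent batch bounds for bandits, where no navigation is needed. For MDPs, the instance-dependent bounds of [12, 13] count episodes. Depth one is essentially the condition that random exploration has small covering length [14]. Our recursion resembles the incrementally controllable sets of Lim and Auer [15], with random play replacing the reset outside the known set.

Comparison with an algorithm that knows the instance up to a permutation is established in bandits [16] and query complexity [17]. Action permutations are used for MDP lower bounds in [18].

## 2 Preliminaries

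**Markov decision process.** Let $S,A,H\ge2$. A *node* is a pair $x=(h,s)$ with $0\le h\le H-1$, and $h(x)$ denotes its timestep. Episodes start at a fixed node $s_0$. An *edge* $e=(x,a,y)$, with $h(y)=h(x)+1$, has probability $P(e)=P(y\mid x,a)$. There are at most $S^2AH$ edges. Rewards $r(x,a)$ lie in $[0,1]$, and $V^\pi_{P,r}$ is the expected total reward of $\pi$.

**Cooperative reward-free exploration.** In each phase, $m$ agents run one episode each, with independent transitions and no communication. After any phase, the algorithm may stop and output a model $\widehat P$. The output is *$\epsilon$-correct* if, for every $r$, the policy planned in $\widehat P$ is $\epsilon$-optimal in $P$. Throughout, $\epsilon,\delta\in(0,1]$.

An algorithm is *$(\epsilon,\delta)$-sound* if, on every MDP, it stops with an output that is not $\epsilon$-correct with probability at most $\delta$. Our lower bounds also allow history-dependent policies and arbitrary planners.

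**Relabelings.** Given an action permutation $\sigma_x$ for each node, let $P^\sigma(\cdot\mid x,a)=P(\cdot\mid x,\sigma_x(a))$. In a *random relabeling*, the $\sigma_x$ are independent and uniform. Some such randomization is needed, since an algorithm with $P$ built in would only have to verify it.

**Depth.** For a set $K$ of nodes, a *$K$-policy* is a stochastic Markov policy that acts uniformly outside $K$. Let $R_K(y)$ be the largest probability with which a $K$-policy visits $y$. Given a *resolution* $\theta\in(0,1]$, define
$$K_0=\emptyset,\qquad K_{t+1}=\{y: R_{K_t}(y)\ge\theta\}.$$
These sets increase with $t$, and $s_0\in K_1$.

Let $\zeta$ be the first timestep at which a trajectory is outside $K$, with $\zeta=H-1$ if there is none. The quantity $\Delta(K)=\max_\pi\mathbb E^\pi[H-1-\zeta]$ is the most reward that could be hidden beyond $K$. The *depth* of $P$ is
$$D(P;\theta,\epsilon)=\min\{t\ge1:\Delta(K_t)\le\epsilon\},$$
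with $\min\emptyset=\infty$. Relabeling does not change it.

For $\theta\le1/2$ and $\epsilon<1$, each step of the recursion adds $1+\lfloor\log_A(1/\theta)\rfloor$ nodes of the key of [1]. Its depth is therefore $\lceil (H-1)/(1+\lfloor\log_A(1/\theta)\rfloor)\rceil$. Every MDP has depth at most $H-1$ once $\theta\le\epsilon/(SH^2)$ (Lemma C.3).

## 3 Upper Bound

We would like to visit all of $K_{t+1}$ one phase after visiting $K_t$. The difficulty is that a good $K_t$-policy may use transitions that no agent has observed. A tailored algorithm knows where they are. Our algorithm guesses their locations, and the main task is to bound the number of guesses.

Set
$$\gamma=\frac{\epsilon}{4H^2},\qquad \Lambda=\Big\lceil\frac4{\gamma^2}\ln\frac{4N^2}{\delta}\Big\rceil,\qquad m_0=\frac{4\Lambda N^3}{\gamma}.$$

Order the trajectories by phase and then by agent. An edge $e=(x,a,y)$ is *seen* once it has been crossed $\Lambda$ times. Let $M_e$ be the number of plays of $(x,a)$ up to and including that crossing. Define
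$$\widehat P(e)=\frac{\Lambda}{(1+\gamma)M_e}\ \text{ for seen edges},\qquad \widehat P(e)=0\ \text{ otherwise}.$$
The remaining mass goes to an added absorbing sink with no reward. A row whose sum exceeds one is rescaled; this happens only outside the good event defined in Appendix A. Let $\widehat\pi^x$ be a Markov policy that maximizes, from every node, the probability of reaching $x$ in $\widehat P$.

An *itinerary* consists of nodes $x_0,\dots,x_n$ and timesteps satisfying
$$0=\ell_0\le h(x_0)<\ell_1\le h(x_1)<\dots<\ell_n\le h(x_n).$$
Its *destination* is $x_n$. An agent follows it by playing $\widehat\pi^{x_v}$ at timesteps $\ell_v\le h<h(x_v)$, and uniformly at all other timesteps. The case $n=0$ corresponds to the exploration policies of H-MARFE.

> **Algorithm 1: Itinerary exploration**
>
> For phases $i=1,2,\dots$:
>
> 1. For each agent, draw $n\in\{0,\dots,H-1\}$, nodes $x_0,\dots,x_n$ and timesteps $\ell_1,\dots,\ell_n$ uniformly and independently.
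> 2. If $i>1$ and the draw is an itinerary, the agent follows it. Otherwise it acts uniformly.
> 3. Update $\widehat P$ and the policies $\widehat\pi^x$.
> 4. If every policy spends at most $\epsilon$ expected timesteps in the sink of $\widehat P$, stop and output $\widehat P$.

**Theorem 3.1.** *Algorithm 1 is $(\epsilon,\delta)$-sound for every $m$. Let $k\ge1$ and $T\ge\rho\ge2$, and suppose that $D(P;N^{-k},\epsilon/2)\le\rho$. If*
$$m\ge m_0N^{k+\Phi+2\sqrt\Phi},$$
*then with probability at least $1-\delta$ the algorithm stops within $T$ phases with an $\epsilon$-correct output. For $T=\rho$, it suffices that*
$$m\ge m_0N^{k+2\sqrt k\cos(\pi/(\rho+1))}.$$

**Discussion.** Each phase requires $SH+1$ planning problems. The random actions can be drawn in advance, so every agent receives a deterministic Markov policy. For depth one, the proof shows that $m_0N^k$ agents finish in one phase. We have not optimized $m_0=O(N^3H^6\epsilon^{-3}\log(N/\delta))$, whose degree is independent of $k$, $\rho$ and $T$.

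### 3.1 Analysis

We outline the case $T=\rho$, ignoring fixed polynomial factors. Appendix A has the full proof.

Let $m=N^{k+c}$, and suppose that each node of $K_t$ has received $N^\mu$ visits followed by uniform play. From such a node, a $K_t$-policy crosses an unseen edge with probability at most $N^{-\mu}$. A route of probability $N^{-k}$ can therefore leave the seen edges only about $k/\mu$ times.

Each departure costs an itinerary one guess, which succeeds with probability $1/N$. So the nodes of $K_{t+1}$ receive $N^{\mu'}$ visits, where
$$\mu'=c-k/\mu.$$
Start from $\mu=c$. The least $c$ that permits $\rho-1$ steps before the sequence turns negative is $2\sqrt k\cos(\pi/(\rho+1))$.

When $T>\rho$, each further phase spent on the same set divides the number of guesses by about $c$. This gives the general formula (1).

## 4 Lower Bound

We first show that depth limits every algorithm on every MDP. We assume that two states are unreachable, which can be arranged by increasing $S$ by two. Full proofs are in Appendix B.

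**Theorem 4.1.** *Let $P$ have two states that are unreachable at all timesteps, and suppose that $D(P;\theta,2\epsilon)>\rho$. On a random relabeling of $P$, any $(\epsilon,\delta)$-sound algorithm with $m$ agents stops within $\rho$ phases with probability at most $2\delta+\rho SHm\theta$.*

**Corollary 4.2.** *Let $P$ have two such states, and let $k\ge1$ and $2\le\rho\le H$. Suppose that some $(\epsilon/4,1/10)$-sound algorithm with at most $N^k$ agents stops within $\rho$ phases on a random relabeling of $P$, with probability at least $1/2$. Then Algorithm 1, with $m\ge m_0N^{k+2\sqrt k\cos(\pi/(\rho+1))+5}$, stops within $\rho$ phases on every relabeling, with probability at least $1-\delta$.*

*Proof.* For $\theta=N^{-k-2}$, the bound in Theorem 4.1 is below $1/2$. Hence $D(P;\theta,\epsilon/2)\le\rho$. Apply Theorem 3.1 with $k+2$, using $2\sqrt{k+2}\le2\sqrt k+3$. ∎

Our main lower bound shows that the additional exponent is unavoidable.

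**Theorem 4.3.** *Fix $T\ge\rho\ge2$ and $k$ with $\Phi\ge6$. For infinitely many $S$, there is a family $\mathcal P$ of dynamics with $S$ states, $A=2$ and $H=O(\log S)$ such that:*

*(a) Every $P\in\mathcal P$ has $D(P;N^{-k},0)\le\rho$. Moreover, for all $\epsilon,\delta$, there is an $(\epsilon,\delta)$-sound algorithm, depending on $P$, that uses $\lceil m_0N^k\rceil$ agents and stops within $\rho$ phases on every relabeling of $P$, with probability at least $1-\delta$.*

*(b) For every algorithm with $T$ phases and $m\le N^{k+\Phi-6}$ agents, there is $P\in\mathcal P$ on whose random relabeling it produces a $1$-correct output with probability $O(1/S)$.*

*The implicit constants depend only on $k,\rho,T$.*

```
start ──► lock 1 ──► gate ──► ... ──► gate ──┐
  │         ┌── drop anywhere in block 2 ────┘
  ├─────► lock 2 ──► gate ──► ... ──► gate ──┐
  │         ┌── drop anywhere in block 3 ────┘
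  └─────► lock 3 (reward at its end)
```
*Figure 1: The construction for $\rho=3$. The start also drops a few agents anywhere in block 1.*

*Proof sketch for $T=\rho$.* The MDP has $\rho$ blocks. Each begins with a lock too long to be opened from its entrance. A lock can be learned only from agents who are *dropped* inside its block. A drop requires passing all gates of the preceding block, which has probability about $N^{-k}$ under the best policy.

Each gate has about $N$ doors. Only one can be passed, and only rarely. A tailored algorithm knows which doors these are, so it advances one block per phase.

Now take an algorithm with $N^{k+c}$ agents that does not know the doors. Suppose it drops $N^\mu$ agents into a block. We make each door there pass with probability below $N^{-\mu}$, so these agents identify none of them. This leaves room for about $k/\mu$ gates. In the next phase all their doors must be guessed, and only $N^{c-k/\mu}$ agents are dropped into the next block. This is the recursion of Section 3.1. If it turns negative, the last lock stays unknown. ∎

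**Remark 4.4.** Allow $N^{k+C}$ agents, with $C\ge0$ fixed. Since $\Phi\ge k^{1/(j+1)}$, Theorem 4.3 rules out $T=i(\rho-1)$ whenever $i\ge2$ and $(C+6)^i\le k$. Conversely, for $k\ge2$, the choice $T=\lceil\log_2k\rceil(\rho-1)+1$ gives $\Phi\le3$ in Theorem 3.1. For a large enough constant $C$, the optimal factor lost in phases is therefore $\Theta(\log k)$.

## 5 Discussion and Future Work

The horizon threshold of [1] is the worst case of a threshold that each MDP has, namely its depth. One algorithm attains all these thresholds, and (1) gives the number of additional agents that this requires.

Our bounds leave a fixed polynomial factor undetermined, so they separate tailored from universal algorithms only when $k$ is a large enough constant. For $T>\rho$, they also leave a gap of $O(\sqrt\Phi)$ in the exponent. Time-homogeneous MDPs would need a different notion of depth, because an agent can learn an action's name and use it again in the same episode.

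## A Upper Bound

### A.1 Definitions

Fix $P$, and let $K_t$ be its sets at resolution $\theta=N^{-k}$.

Let $w_i(y)$ be the probability, given the earlier phases, that an agent of phase $i$ draws an itinerary with destination $y$ and visits $y$.

Consider starting at $x$, playing $a$, and then acting uniformly. Let $\lambda_i(x)$ be the maximum over $a$ of the probability of crossing an edge that is unseen after phase $i$. It is nonincreasing in $i$.

**Definition A.1.** A set $K$ has *margin $\mu$ after phase $i$* if $H\lambda_i(x)\le\gamma N^{-\mu}$ for all $x\in K$. Phase $i$ has *deficit $d$ at level $t$* if
$$w_i(y)\ge\tfrac12N^{-1-d}R_{K_t}(y)\qquad\text{for all }y\in K_{t+1}.$$

A margin implies every smaller margin, and a deficit implies every larger deficit.

### A.2 The Good Event

The next two lemmas hold for any exploration rule whose agents are i.i.d. within a phase, given the earlier phases.

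**Lemma A.2.** *With probability at least $1-\delta$, the following hold in all phases.*

*(E1) Every seen edge satisfies $(1-2\gamma)P(e)\le\widehat P(e)\le P(e)$.*

*(E2) If an agent of some phase crosses $e$ with probability at least $2\Lambda/m$, then $e$ is seen after that phase.*

*Proof.* Give each pair $(x,a)$ an infinite i.i.d. list of successors, consumed in order. Let $q=P(e)>0$. Then $M_e$ is the position of the $\Lambda$-th occurrence of $e$ in its list.

If $\Lambda/M_e>(1+\gamma)q$, the first $\lfloor\Lambda/((1+\gamma)q)\rfloor$ entries contain at least $\Lambda$ occurrences. Their expected number is at most $\Lambda/(1+\gamma)$.

If $\Lambda/M_e<(1-\gamma)q$, the first $\lfloor\Lambda/((1-\gamma)q)\rfloor$ entries contain at most $\Lambda-1$ occurrences. Their expected number is at least $(\Lambda-1)/(1-\gamma)$.

By Lemma C.1, each event has probability at most $e^{-\gamma^2\Lambda/4}\le\delta/(4N^2)$. Excluding both for all edges gives (E1).

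For (E2), consider the first phase in which its hypothesis holds for $e$. The number of crossings is conditionally binomial with mean at least $2\Lambda$. It is below $\Lambda$ with probability at most $e^{-\Lambda/4}\le\delta/(4N^2)$. A union bound over the at most $N^2$ edges finishes the proof. ∎

From now on we assume (E1) and (E2).

**Lemma A.3.** *If the stopping test succeeds, the output is $\epsilon$-correct. The test succeeds whenever there is a set $K$ with $\Delta(K)\le\epsilon/2$ such that, for every $x\in K$ and action $a$, the unseen edges out of $(x,a)$ have total probability at most $\gamma$.*

*Proof.* By (E1), a trajectory of $\widehat P$ is a trajectory of $P$ that is sent to the sink on edge $e$ with probability $1-\widehat P(e)/P(e)$. So $V^\pi_{P,r}-V^\pi_{\widehat P,r}$ lies between zero and the expected time in the sink. If the test succeeds and $\widehat\pi$ is optimal for $(\widehat P,r)$, then for every $\pi$,
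$$V^\pi_{P,r}\le V^\pi_{\widehat P,r}+\epsilon\le V^{\widehat\pi}_{\widehat P,r}+\epsilon\le V^{\widehat\pi}_{P,r}+\epsilon .$$

For the second claim, moves to the sink from nodes outside $K$ contribute at most $\Delta(K)$ to the expected time there. From a node of $K$, such a move has probability at most $3\gamma$. The total is at most $\Delta(K)+3\gamma H^2/2\le\epsilon$. ∎

### A.3 Imitating a $K$-Policy

Fix the seen edges after phase $i\ge1$, a set $K$, and a $K$-policy $\pi$. A *jump* begins when the trajectory crosses an unseen edge while not already in a jump. It ends at the next node in $K$, possibly the head of that edge. Let $J$ be the number of jumps in the episode.

**Lemma A.4.** *For every node $y$,*
$$w_{i+1}(y)\ge\mathbb E^\pi\big[N^{-1-J}\,\mathbf 1\{y\text{ is visited}\}\big].$$

*Proof.* We assign an itinerary to each trajectory that visits $y$. Let $x_0,\dots,x_{n-1}$ be the tails of the edges that begin its jumps before $y$, and let $x_n=y$. Thus $n\le J$. For $v\ge1$, let $\ell_v$ be the timestep at which the jump from $x_{v-1}$ ends, or $h(y)$ if it has not ended by then.

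Let $F(z,x)$ be the largest probability of reaching $x$ from $z$ in $\widehat P$. Let $U(x,z)$ be the probability of reaching $z$ from $x$ in $P$ under uniform play. For an itinerary $I$, put
$$W(I)=F(s_0,x_0)\prod_{v=1}^n\ \sum_{z:\,h(z)=\ell_v}U(x_{v-1},z)\,F(z,x_v).$$
Since $P\ge\widehat P$ on every edge, an agent following $I$ visits $y$ with probability at least $W(I)$.

A trajectory assigned to $I$ uses only seen edges from timestep $\ell_v$ to $x_v$. By (E1), replacing $P$ with $\widehat P$ on all these stretches loses a total factor of at most $(1-2\gamma)^{-H}\le2$. Strictly between timesteps $h(x_{v-1})$ and $\ell_v$, the trajectory is outside $K$, where $\pi$ is uniform. Making the action at $x_{v-1}$ uniform loses a factor of at most $A$. Hence
$$\Pr\nolimits^\pi[\text{the assigned itinerary is }I]\le2A^nW(I).$$

The algorithm draws $I$ with probability $H^{-1}(SH)^{-n-1}H^{-n}=(A/N)^{n+1}$. Summing over $I$ and using $A\ge2$ proves the claim. ∎

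### A.4 Margins and Deficits

**Lemma A.5.** *Let $m\ge m_0N^{k+c}$.*

*(i) If phase $i$ has deficit $d$ at level $t$, then $K_{t+1}$ has margin $c-d$ after phase $i$. In particular, $K_1$ has margin $c$ after phase 1.*

*(ii) If $t\ge1$ and $K_t$ has margin $\mu>0$ after phase $i$, then phase $i+1$ has deficit $k/\mu$ at level $t$.*

*(iii) If, in addition to the hypothesis of (ii), phase $i$ has deficit $d$ at level $t$, then phase $i+1$ has deficit $\lceil(1+(d-c)_+)/\mu\rceil$ at level $t$.*

*Proof.* (i) By (E2), an independent copy of an agent of phase $i$ crosses an edge that is unseen after phase $i$ with probability at most $2\Lambda S^2AH/m$. An agent acts uniformly from its destination onward, so this probability is at least $w_i(x)\lambda_i(x)/A$. Therefore
$$Hw_i(x)\lambda_i(x)\le2\Lambda N^2/m\le\tfrac\gamma2N^{-1-k-c}.$$
For $x\in K_{t+1}$, the deficit bound now gives
$$HR_{K_t}(x)\lambda_i(x)\le\gamma N^{d-c}\theta.\tag{2}$$
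Since $R_{K_t}(x)\ge\theta$, the margin is $c-d$. Phase 1 has deficit $0$ at level $0$, because $w_1(y)\ge(A/N)R_\emptyset(y)$.

(ii) Let $y\in K_{t+1}$, and let $\pi$ attain $R_{K_t}(y)$. From $x\in K_t$, the policy crosses an unseen edge by the time it next enters $K_t$ with probability at most $\lambda_i(x)$. A union bound over timesteps shows that, from any node of $K_t$, another jump occurs with probability at most $\gamma N^{-\mu}$. The Markov property and $s_0\in K_t$ give
$$\Pr\nolimits^\pi[J>n]\le\Pr\nolimits^\pi[J\ge1]\,(\gamma N^{-\mu})^n\le(\gamma N^{-\mu})^{n+1}.\tag{3}$$
Whenever $\Pr^\pi[J>n]\le\theta/2$, Lemma A.4 yields
$$w_{i+1}(y)\ge N^{-1-n}\big(R_{K_t}(y)-\theta/2\big)\ge\tfrac12N^{-1-n}R_{K_t}(y).$$
By (3), we may take $n=\lfloor k/\mu\rfloor$.

(iii) Use (2) on $K_{t+1}$, and $R_{K_t}(x)<\theta$ elsewhere. Since $SH\le N/2$,
$$\Pr\nolimits^\pi[J\ge1]\le\sum_xR_{K_t}(x)\lambda_i(x)\le\tfrac12N^{1+(d-c)_+}\theta.$$
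The first inequality of (3) now allows $n=\lceil(1+(d-c)_+)/\mu\rceil$. ∎

### A.5 Proof of Theorem 3.1

Soundness follows from Lemmas A.2 and A.3. By Lemma A.3, it remains to show that $K_\rho$ has margin $0$ after phase $T$.

Let $k'=k/\Phi^{j-1}=\Phi^2/\beta$, and take the sequence $z_1,\dots,z_{u+1}$ of Lemma C.2. It satisfies $z_1=\Phi$, $z_{v+1}=\Phi-k'/z_v$ and $z_{u+1}=0$.

**The case $T=\rho$.** Here $k'=k$ and $u=\rho-1$. Take $c=\Phi$. By induction, Lemma A.5(i) and (ii) give $K_t$ margin $z_t$ after phase $t$. Finally, $z_\rho=0$.

**The general case.** Let $\eta=\sqrt\Phi\ge1$ and $c=\Phi+2\eta$. Say that $K_t$ is *settled at phase $i$ with margin $\mu\ge1$* if it has margin $\mu$ after phase $i$ and margin $c-1$ after phase $i+1$.

Suppose this holds. For an integer $f\ge1$, let
$$d_f=\max\Big\{1,\frac{k}{\mu(c-1)^{f-1}}\Big\}.$$
Then phase $i+f$ has deficit $d_f$ at level $t$. For $f=1$ this is Lemma A.5(ii). For larger $f$ it follows from part (iii) and
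$$\Big\lceil\frac{1+(d-c)_+}{c-1}\Big\rceil\le\max\Big\{1,\frac d{c-1}\Big\}.$$
If $c-d_f\ge1$, one more use of (iii) gives phase $i+f+1$ deficit $1$ at level $t$. By (i), $K_{t+1}$ is then settled at phase $i+f$ with margin $c-d_f$.

The set $K_1$ is settled at phase 1 with margin $z_1+\eta$. Using $c-1\ge\Phi$ and $k'\le\Phi^2$, we advance as follows.

- From margin $z_v+\eta$ with $v\le u$, take $f=j$. Then $d_f\le\max\{1,k'/z_v\}\le\eta+\Phi-z_{v+1}$. The new margin is at least $z_{v+1}+\eta$.
- From margin $z_{u+1}+\eta=\eta$, take $f=j+1$. Then $d_f\le\max\{1,k'/(\eta\Phi)\}\le\eta$. The new margin is at least $z_1+\eta$.

Only every $(u+1)$-th step is of the second kind. Since $u+1>(\rho-1)/(p+1)$, the set $K_\rho$ is settled by phase
$$1+j(\rho-1)+\Big\lfloor\frac{\rho-1}{u+1}\Big\rfloor\le1+j(\rho-1)+p=T.\qquad∎$$

## B Lower Bound

### B.1 Proof of Theorem 4.1

Call phase $t$ *confined* if all its agents stay in $K_t$. Condition on the algorithm's random choices, on the permutations at nodes of $K_{t-1}$, and on a transcript in which phases $1,\dots,t-1$ are confined. The likelihood of this transcript does not involve the other permutations, so they remain independent and uniform.

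An agent of phase $t$ meets each node at most once. Its action at a node outside $K_{t-1}$, read in the labels of $P$, is therefore uniform given its past. By backward induction, it visits a given $y\notin K_t$ with probability at most $R_{K_{t-1}}(y)<\theta$. A union bound shows that one of the first $\rho$ phases is unconfined with probability at most $\rho SHm\theta$.

Now fix $\sigma$, and let $s^+,s^-$ be the unreachable states. Define $P^+$ and $P^-$ to agree with $P^\sigma$ on $K_\rho$, with $s^+$ and $s^-$ absorbing. At every other node, $P^+$ sends the first action to $s^+$ and the rest to $s^-$, while $P^-$ does the opposite. Let the reward be $1$ at $s^+$ and $0$ elsewhere.

Both MDPs have optimal value $\Delta(K_\rho)>2\epsilon$. For every policy,
$$V^\pi_{P^+,r}+V^\pi_{P^-,r}=\mathbb E^\pi[H-1-\zeta]\le\Delta(K_\rho).$$
So no policy is $\epsilon$-optimal for both. Runs that stay in $K_\rho$ have the same probability under $P^\sigma$, $P^+$ and $P^-$. By soundness, the algorithm stops without leaving $K_\rho$ with probability at most $2\delta$. Adding the two bounds proves the theorem. ∎

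### B.2 The Lock-and-Gate Dynamics

In the rest of this appendix, implicit constants depend only on $k,\rho,T$.

**Parameters.** Put $\kappa=k-1$, $c=\lfloor\Phi\rfloor-4\ge2$ and $k'=(c+2)^2/\beta\ge4$. The sequence of Lemma C.2 now has $z_1=c+2$, and $1\le z_v\le k'$ for $v\le u$.

For $1\le t\le\rho-1$, let $v\in\{1,\dots,u\}$ satisfy $v\equiv t\pmod u$. Define
$$\alpha_t=\min\{c,z_v-1\},\qquad (f_t,n_t)=\begin{cases}(j,\ \lfloor k'/z_v\rfloor)&v<u,\\ (j+1,\ 1)&v=u.\end{cases}$$
Thus $\alpha_t\ge0$ and $n_t\ge1$. Let $\tau_1=1$ and $\tau_{t+1}=\tau_t+f_t$.

**Lemma B.1.** *These parameters satisfy:*

*(i) $(\alpha_t+1)(c+1)^{f_t-1}n_t+c\le\kappa$;*

*(ii) $\alpha_1=c$, and $\alpha_t\ge c-n_{t-1}$ for $1<t<\rho$;*

*(iii) $\tau_\rho>T$.*

*Proof.* (i) The first term is at most $k'(c+1)^{j-1}$. For $v=u$, this uses $k'/z_u=c+2$. Moreover,
$$\beta\big(k'(c+1)^{j-1}+c+1\big)\le(c+2)^{j+1}+4(c+2)^j\le(c+4)^{j+1}\le\Phi^{j+1}=\beta k.$$

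(ii) If $v=1$, then $\alpha_t=c$. Otherwise, $c-n_{t-1}\le c+1-k'/z_{v-1}=z_v-1$.

(iii) We have $\tau_\rho=1+j(\rho-1)+\lfloor(\rho-1)/u\rfloor$, and the last term is at least $p+1$. ∎

Let $B=2^b$ be large. Put $\ell=\lceil(\kappa+c+1)b\rceil$ and $L=(T+1)\ell+4\rho$.

**Obstacles.** There are two actions and two kinds of obstacles. An agent that fails an obstacle moves to an absorbing dead state.

- A *lock node* is passed by one of the two actions.
- A *gate of cost $\alpha$* is a complete binary tree of depth $b$, traversed deterministically. One of its $B$ leaves is the *true door*. There, either action passes the gate with probability $B^{-\alpha}$. At every other leaf the agent fails.

**Blocks.** Blocks $1,\dots,\rho$ occupy consecutive intervals of timesteps, from $1$ to $H-1$. Each begins with $L$ lock nodes in series, the first of which is its *entrance*. Block $\rho$ contains nothing else.

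For $t<\rho$, let $G_v=(c+1)^{f_t-v}n_t$ for $1\le v\le f_t$, and $G_{f_t+1}=0$. Block $t$ continues with $G_1$ gates in series. *Group $v$* consists of the gates among the last $G_v$ but not among the last $G_{v+1}$. It has $cG_{v+1}$ gates if $v<f_t$, and $n_t$ gates if $v=f_t$.

Give cost $c$ to the last gate and to all gates outside group 1. Give cost $\alpha_t$ to the others. The total is $\alpha_t(n_t-1)+c$ if $f_t=1$, and $(\alpha_t+1)cG_2$ otherwise. By Lemma B.1(i), it is at most $\kappa$. Increase the cost of the first gate until the total equals $\kappa$.

**Drops.** To be *dropped* into a block is to be sent to a uniformly random node of it. An agent that passes the last gate of block $t$ is dropped into block $t+1$. From $s_0$, under either action, an agent is dropped into block 1 with probability $B^{-\kappa}$. Otherwise it is sent to the entrance of a uniformly random block.

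A random move to a later timestep is implemented by a waiting state that ignores actions and releases the agent with the appropriate conditional probabilities. One waiting state serves $s_0$, and a second serves all later drops. With the dead state and two unreachable states, we have
$$S=B+5,\qquad H=\Theta(\log B),\qquad N=\Theta(B\log^2B).$$
The family $\mathcal P$ consists of all choices of true doors.

An agent sent to the entrance of block $t$ passes all its gates with probability at most $B^{-\kappa}$. By induction on $t$, every policy satisfies
$$\Pr[\text{dropped into block }t]\le tB^{-\kappa}\le\rho B^{-\kappa}.\tag{4}$$

### B.3 A Tailored Algorithm Needs Only $\rho$ Phases

*Proof of Theorem 4.3(a).* Let $\pi_1$ be uniform. Let $\pi_{t+1}$ pass the lock of block $t$, steer to its true doors, and act uniformly outside that block.

Each block has $O(B)$ nodes. So $\pi_t$ visits each node of block $t$, and each waiting node that precedes a drop into it, with probability $\Omega(B^{-\kappa-1})=\Omega(B^{-k})$. For large $B$, this exceeds $\theta=N^{-k}$. The policy $\pi_1$ visits all other reachable nodes, namely $s_0$ and those of the initial waiting state and the dead state, with probability at least $1/(4\rho)$.

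By induction, $K_t$ contains block $t$, and $\pi_{t+1}$ is a $K_t$-policy. Hence $K_\rho$ contains every reachable node, and $\Delta(K_\rho)=0$.

The tailored algorithm uses the model and stopping test of Algorithm 1, so it is sound. In phase $t\le\rho$ it plays $\pi_t$ if it has observed which actions this requires. In all other cases it plays uniformly.

On the good event, phase $t$ reveals the deterministic edges of block $t$, so $\pi_{t+1}$ can be played. Thus every action at every reachable node is tried, in some phase, with probability at least $\theta/2$. By (E2), its unseen edges have total probability at most $4S\Lambda/(m\theta)\le\gamma$. Lemma A.3 shows that the algorithm stops by phase $\rho$. ∎

### B.4 No Algorithm Is Fast on the Whole Family

Since $k+\Phi-6<\kappa+c$ and $N=B^{1+o(1)}$, the hypothesis of Theorem 4.3(b) gives $m\le B^{\kappa+c}$ for large $B$.

Choose the true doors and the relabeling uniformly, and condition on the permutations away from the lock nodes. Each obstacle then has an independent uniform *secret*: its passing action or its true door.

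Assign each obstacle an opening phase. In block $t$, lock node number $w$ opens in phase $\min\{\lceil w/\ell\rceil,\tau_t\}$, and the gates of group $v$ open in phase $\tau_t+v$. In phase $i$, an obstacle is *fresh* if it opens in phase $i$ or later. It is *closed* if it opens strictly later.

In the *censored run*, an agent that passes a closed obstacle is sent to the dead state instead. We call this a *breach*, and the algorithm is not told of it. The censored and true runs can be coupled to agree until the first breach.

In the censored run, the observations before phase $i$ are independent of the secrets that are fresh in phase $i$. Given its own past, an agent of that phase therefore passes

- a fresh lock node with probability $1/2$;
- a fresh gate of cost $\alpha$ with probability $B^{-\alpha-1}$, even if it was dropped inside the gate;
- any gate of cost $\alpha$ with probability at most $B^{-\alpha}$.

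**Lemma B.2.** *A breach occurs in the first $T$ phases with probability $O(1/B)$.*

*Proof.* Fix $i\le T$. By Lemma B.1(iii), $i=\tau_t+v$ for some $t<\rho$ and $0\le v<f_t$. No obstacle before block $t$ is closed, and neither is any lock node of block $t$. The last gates of blocks $t,\dots,\rho-1$ are closed, so nobody is dropped beyond block $t$. An agent meets at most one closed obstacle. We bound the expected number of breaches in four cases.

*Agents sent to the entrance of a block $t'$ with $\tau_{t'}\ge i$.* Before meeting a closed obstacle, such an agent must pass the fresh lock nodes $(i-1)\ell+1,\dots,i\ell$. The contribution is at most $m2^{-\ell}\le1/B$.

*Agents sent to the entrance of block $t$, when $v\ge1$.* Such an agent must first pass groups $1,\dots,v$, whose total cost is $\kappa-cG_{v+1}$. The $cG_{v+1}$ gates of group $v$ are fresh, so this has probability at most $B^{-\kappa}$. It must then pass a fresh gate of cost $c$. The contribution is at most $mB^{-\kappa-c-1}\le1/B$.

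*Agents dropped into block $t$, when $v\ge1$.* By (4), their expected number is at most $\rho B^c$. All closed gates of the block have cost $c$. The contribution is at most $\rho/B$.

*Agents dropped into block $t$, when $v=0$.* For $t=1$, their expected number is at most $B^c=B^{\alpha_1}$. For $t>1$, they arrive in one of two ways.

- An agent sent to the entrance of block $t-1$ faces $n_{t-1}$ fresh gates. It gets through with probability at most $B^{-\kappa-n_{t-1}}$.
- An agent dropped into block $t-1$ must pass its last gate, which has cost at least $c$.

By (4) and Lemma B.1(ii), the expected number dropped into block $t$ is at most
$$B^{c-n_{t-1}}+\rho\le(\rho+1)B^{\alpha_t}.$$
Every gate of block $t$ is fresh and has cost at least $\alpha_t$. The contribution is at most $(\rho+1)/B$.

These cases are exhaustive. Summing over them and over $i$ proves the lemma. ∎

*Proof of Theorem 4.3(b).* Put reward $1$ on the last $4\rho$ nodes of block $\rho$, and $0$ elsewhere. An agent is sent to the entrance of this block with probability at least $1/(2\rho)$. So the optimal value is at least $2$.

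Consider the policy that the censored run returns for this reward, taking an arbitrary fixed policy if there is no output. Since $\tau_\rho>T$, this policy is independent of the secrets of lock nodes $T\ell+1,\dots,(T+1)\ell$ of block $\rho$. By (4), its expected value in the true MDP is at most
$$4\rho\,(2^{-\ell}+\rho B^{-\kappa})=O(1/B).$$
By Markov's inequality, its value is below $1$ with probability $1-O(1/B)$. By Lemma B.2, the same holds in the true run, and then the output is not $1$-correct. Averaging over the true doors gives one $P\in\mathcal P$ with the stated property. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Chernoff bounds).** *Let $X$ be binomial and $g\in(0,1]$. If $\mathbb EX\le\nu$, then $\Pr[X\ge(1+g)\nu]\le e^{-g^2\nu/3}$. If $\mathbb EX\ge\nu$, then $\Pr[X\le(1-g)\nu]\le e^{-g^2\nu/2}$.*

**Lemma C.2.** *Let $u\ge1$, $k'>0$ and $\phi=\pi/(u+2)$. For $1\le v\le u+1$, put*
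$$z_v=\sqrt{k'}\,\frac{\sin((v+1)\phi)}{\sin(v\phi)}.$$
*Then $z_1=2\sqrt{k'}\cos\phi$ and $z_{u+1}=0$. For $v\le u$,*
$$z_{v+1}=z_1-k'/z_v\qquad\text{and}\qquad\sqrt{k'}/2\le z_v\le2\sqrt{k'}.$$

*Proof.* The end values are immediate, and $z_v>0$ for $v\le u$. The recursion is the identity $\sin((v+2)\phi)+\sin(v\phi)=2\cos\phi\,\sin((v+1)\phi)$. It implies that both $z_v$ and $k'/z_v$ are at most $z_1\le2\sqrt{k'}$. ∎

**Lemma C.3.** *If $\theta\le\epsilon/(SH^2)$, then $D(P;\theta,\epsilon)\le H-1$ for every $P$.*

*Proof.* The value $R_K(y)$ depends only on the part of $K$ before timestep $h(y)$. By induction, $K_t$ and $K_{t+1}$ agree at timesteps below $t$. So a node $y\notin K_{H-1}$ with $h(y)\le H-2$ satisfies $R_{K_{H-1}}(y)<\theta$. This bounds the probability that any policy first leaves $K_{H-1}$ at $y$. Exits at timestep $H-1$ contribute nothing, and therefore $\Delta(K_{H-1})\le SH^2\theta\le\epsilon$. ∎
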